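\documentclass{article}

\title{A Truth-Table Proof of Completeness for the Budget-Constrained Functional Dependency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill $\boxtimes$\par\medskip}

\renewcommand{\phi}{\varphi}

\begin{document}

\maketitle

\begin{abstract}
Naumov and Tao showed that Armstrong's axioms with cost subscripts are complete for the budget-constrained functional dependency, where a model may contain attributes beyond those named in the formula. Their proof uses weighted hypergraphs and iterated one-time encryption pads.

This article derives the same theorem, including its version for finite costs, from two short lemmas. The countermodel is a relabeled truth table, which has at most $2^n$ rows for a formula with $n$ attributes. The article also shows that if the set of attributes of the model is prescribed in advance, then completeness holds exactly when this set is infinite or has at most one element.
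\end{abstract}

\section{Introduction}

A set of attributes $A$ functionally determines a set $B$ in a table if any two rows that agree on $A$ also agree on $B$. This relation was axiomatized by \cite{a74}. \cite{nt15} put a price on each attribute and studied the relation $A\rhd_p B$, which says that $A$ determines $B$ after additional attributes are bought for at most $p$ in total. Their main theorem is that the following principles, together with propositional logic, derive every valid Boolean combination of such statements:
\begin{enumerate}
\item {\em Reflexivity}: $A\rhd_p B$, if $B\subseteq A$,
\item {\em Augmentation}: $A\rhd_p B \to A,C\rhd_p B,C$,
\item {\em Transitivity}: $A\rhd_p B \to (B\rhd_q C \to A\rhd_{p+q} C)$.
\end{enumerate}
Here and below, a comma between sets denotes their union, and we omit the braces around singletons.

Their argument has three stages and sixteen lemmas. It first establishes completeness for a semantics based on hypergraphs. It then converts a hypergraph into a model whose values are functions on paths, subject to a parity equation for each edge-initiated path. Unwanted dependencies are refuted by flipping bits along a possibly infinite tree bounded by a cut. The last stage removes infinite costs. In this article we give a proof that needs no hypergraphs, paths, cuts, trees, or encryption.

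Let us illustrate the idea on the formula that Naumov and Tao use to explain the difficulty of the problem:
\begin{equation}\label{example}
a\rhd_1 b \wedge b\rhd_5 a\to (\varnothing\rhd_5 a \vee \varnothing\rhd_1 b \vee b\rhd_4 a).
\end{equation}
Their counterexample has two infinite supplies of one-time pads. Figure~\ref{table figure} shows a counterexample with four rows.

\begin{figure}[ht]
\begin{center}
\begin{tabular}{c|cccc}
 & $a$ & $b$ & $c$ & $d$\\
row & \$6 & \$6 & \$1 & \$5\\ \hline
0 & $\star$ & $\star$ & $\star$ & $\star$\\
1 & $\star$ & 1 & 1 & $\star$\\
2 & 2 & $\star$ & $\star$ & 2\\
3 & 3 & 3 & $\star$ & $\star$
\end{tabular}
\caption{A table that refutes formula~(\ref{example}).}\label{table figure}
\end{center}
\end{figure}

No two distinct rows agree on $a,c$, and no two agree on $b,d$. Hence, $a\rhd_1 b$ and $b\rhd_5 a$ are true. Only $c$ and $d$ cost at most \$5, and rows 0 and 3 agree on both of them while differing on $a$ and on $b$. Hence, $\varnothing\rhd_5 a$ and $\varnothing\rhd_1 b$ are false. Finally, \$4 buys only $c$, and rows 0 and 2 agree on $b,c$ but not on $a$. Hence, $b\rhd_4 a$ is false.

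Figure~\ref{table figure} is the truth table of the propositional formulas $a$, $b$, $a\to b$, and $b\to a$, with ``true'' written as $\star$ and ``false'' written as the number of the row. With this labeling, two distinct rows agree on a column only when the formula of that column is true in both. As a result, functional dependency between columns coincides with propositional entailment (Lemma~\ref{table lemma}), and buying a column amounts to buying an implication. An implication never has to be applied twice, so an entailment from purchased implications can be derived within the budget (Lemma~\ref{derivation lemma}). These two observations prove the theorem. They also bound the size of the countermodel, which the original construction does not do.

Several ingredients come from earlier work. From \cite{nt15} we keep the idea of adding one attribute for each true atomic formula, priced at its subscript, and of making the original attributes unaffordable. Lemma~\ref{derivation lemma} plays the role of their Lemmas 4--7, and its induction is ordinary forward chaining for Horn formulas. The correspondence between functional dependencies and propositional implications is due to \cite{f77}; see also \cite{sdpf81}. Tables in which each row agrees with a base row on a chosen set and has a private value elsewhere are standard in the theory of Armstrong relations, see \cite{bdfs84} and \cite{mr86}. Sets of attributes also serve as the states of the canonical models of \cite{egw17}. The usual Armstrong relation keeps only those sets that obey all the given dependencies. Our step is to keep {\em every} set and to let each dependency be a column that records which sets obey it.

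The system of \cite{nt15} later appeared in \cite{nt16,nt17}. All statement numbers and comparisons in this article refer to the 2015 text, the only version that we have examined in full. We are not aware of an earlier simplification of its proof. Budget-indexed logics with other semantics have been studied for diffusion in social networks by \cite{nt16m} and for topological evidence by \cite{mmps26}.

Sections~\ref{syntax section} and \ref{axioms section} recall the language, the semantics, and the axioms. Section~\ref{examples section} contains the one formal derivation that we need, and Section~\ref{soundness section} recalls why the axioms are sound. The completeness proof occupies Sections~\ref{auxiliary section} and \ref{completeness section}. Section~\ref{fixed section}, on which that proof does not depend, treats models with a prescribed set of attributes. Section~\ref{conclusion section} contains closing remarks.

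\section{Syntax and Semantics}\label{syntax section}

The notions in this section and the next are those of \cite{nt15}.

\begin{definition}
An atom over a set $\mathcal{A}$ is an expression $A\rhd_p B$, where $A$ and $B$ are finite subsets of $\mathcal{A}$ and $p\ge 0$ is a real number. The language $\Phi(\mathcal{A})$ consists of the formulas built from these atoms with $\neg$ and $\to$.
\end{definition}
The connectives $\wedge$ and $\vee$ are the usual abbreviations.

\begin{definition}
An informational model $I=\langle\mathcal{A},\{D_a\}_{a\in \mathcal{A}},\|\cdot\|,\mathcal{L}\rangle$ consists of a set of attributes $\mathcal{A}$, a domain $D_a$ and a cost $\|a\|\in[0,+\infty]$ for each $a\in\mathcal{A}$, and a set of vectors $\mathcal{L}\subseteq\prod_{a\in\mathcal{A}}D_a$. The model is called finite if all its costs are finite.
\end{definition}

For a finite set of attributes $C$, put $\|C\|=\sum_{c\in C}\|c\|$. We write $\ell=_S\ell'$ if vectors $\ell$ and $\ell'$ agree on every attribute in $S$. A set $S$ {\em determines} a set $T$ if $\ell=_S\ell'$ implies $\ell=_T\ell'$ for all $\ell,\ell'\in\mathcal{L}$.

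\begin{definition}\label{sat}
For a model $I$ with attributes $\mathcal{A}$ and an atom over $\mathcal{A}$, let $I\vDash A\rhd_p B$ if $A\cup C$ determines $B$ for some finite $C\subseteq\mathcal{A}$ with $\|C\|\le p$. The relation $\vDash$ extends to $\Phi(\mathcal{A})$ by the classical rules for $\neg$ and $\to$.
\end{definition}

\section{Axioms}\label{axioms section}

The axioms are the propositional tautologies in $\Phi(\mathcal{A})$ and the instances of Reflexivity, Augmentation, and Transitivity, as displayed in the introduction. The only inference rule is Modus Ponens. The notation $X\vdash\phi$ means that $\phi$ is derivable from the axioms and the formulas in $X$. We omit $X$ when it is empty.

\section{An Example of a Proof}\label{examples section}

The following formula describes spending a part $q$ of a budget $p$.

\begin{proposition}\label{spend}
If $P\subseteq A$ and $q\le p$, then
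$$\vdash P\rhd_q Q\to(A,Q\rhd_{p-q}B\to A\rhd_p B).$$
\end{proposition}
\begin{proof}
Since $P\cup A=A$, the formula $P\rhd_q Q\to A\rhd_q A,Q$ is an instance of Augmentation. The formula $A\rhd_q A,Q\to(A,Q\rhd_{p-q}B\to A\rhd_p B)$ is an instance of Transitivity. The claim is a propositional consequence of these two.
\end{proof}

\section{Soundness}\label{soundness section}

We include the soundness argument of \cite{nt15} because Section~\ref{fixed section} uses it.

\begin{theorem}\label{soundness}
A formula derivable in the language $\Phi(\mathcal{A})$ is true in every informational model whose attributes include $\mathcal{A}$.
\end{theorem}
\begin{proof}
Call the set $C$ in Definition~\ref{sat} a witness. The empty set is a witness for each instance of Reflexivity. A witness for the premise of Augmentation is a witness for its conclusion. The union of witnesses for $A\rhd_p B$ and $B\rhd_q C$ is a witness for $A\rhd_{p+q}C$. Tautologies are true, and Modus Ponens preserves truth.
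\end{proof}

\section{Auxiliary Propositional Semantics}\label{auxiliary section}

Fix a finite set of attributes $V$. We regard a subset of $V$ as a truth assignment and an atom as an implication between two conjunctions. Attributes in $V$ and atoms over $V$ are treated as distinct objects.

\begin{definition}\label{respect}
A set $K\subseteq V$ respects
\begin{enumerate}
\item an attribute $a\in V$, if $a\in K$,
\item an atom $P\rhd_q Q$ over $V$, if $P\nsubseteq K$ or $Q\subseteq K$,
\item a set of such attributes and atoms, if it respects each member.
\end{enumerate}
We write $S\Vdash T$ if every $K\subseteq V$ that respects $S$ also respects $T$.
\end{definition}

\begin{lemma}\label{derivation lemma}
Let $A$ and $B$ be subsets of $V$, and let $C$ be a finite set of atoms over $V$ whose subscripts sum to at most $p$. If $A,C\Vdash B$, then $C\vdash A\rhd_p B$.
\end{lemma}
\begin{proof}
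We use induction on the size of $C$, for all $A$ and $p$ at once.

Suppose first that $A$ respects $C$, as it does when $C$ is empty. Taking $K=A$ in the assumption $A,C\Vdash B$ gives $B\subseteq A$. Thus, $A\rhd_p B$ is an instance of Reflexivity.

Otherwise, $C$ contains an atom $P\rhd_q Q$ with $P\subseteq A$. Let $C'$ be the rest of $C$. Then $q\le p$, and the subscripts in $C'$ sum to at most $p-q$. Every set that contains $Q$ respects $P\rhd_q Q$, so $A,C\Vdash B$ implies $A,Q,C'\Vdash B$. By the induction hypothesis, $C'\vdash A,Q\rhd_{p-q}B$. Therefore, $C\vdash A\rhd_p B$ by Proposition~\ref{spend}.
\end{proof}

\section{Completeness Theorem for the Informational Semantics}\label{completeness section}

The next definition is the general form of Figure~\ref{table figure}. Let $\star$ be any object that is not a subset of $V$.

\begin{definition}\label{table}
For a finite set $E$ of atoms over $V$ and a real number $r\ge 0$, the finite informational model $I(V,E,r)$ is given as follows.
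\begin{enumerate}
\item Its set of attributes is $V\cup E$. Each domain consists of $\star$ and the subsets of $V$.
\item Each member of $V$ costs $r$, and each atom in $E$ costs its subscript.
\item $\mathcal{L}=\{\ell_K\mid K\subseteq V\}$, where the value of $\ell_K$ at attribute $x$ is
$$
\ell_K(x)=
\begin{cases}
\star, & \mbox{if $K$ respects $x$},\\
K, & \mbox{otherwise}.
\end{cases}
$$
\end{enumerate}
\end{definition}

\begin{lemma}\label{table lemma}
For any subsets $S$ and $T$ of $V\cup E$, set $S$ determines $T$ in $I(V,E,r)$ if and only if $S\Vdash T$.
\end{lemma}
\begin{proof}
$(\Rightarrow)$. The set $V$ respects every member of $V\cup E$, so all values of $\ell_V$ are $\star$. If $K$ respects $S$, then $\ell_K=_S\ell_V$. Hence, $\ell_K=_T\ell_V$, which means that $K$ respects $T$.

\noindent$(\Leftarrow)$. Let $\ell_K=_S\ell_{K'}$. We may assume that $K\neq K'$. Then the only value that these vectors can share is $\star$, so both $K$ and $K'$ respect $S$. Hence, both respect $T$. Therefore, $\ell_K=_T\ell_{K'}$.
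\end{proof}

We can now prove completeness for all models and for finite models together. These results are Theorems 3 and 4 of \cite{nt15}; the wording of the former is discussed in the next section.

\begin{theorem}\label{completeness}
Let $\phi\in\Phi(\mathcal{A})$. If $I\vDash\phi$ for every finite informational model $I$ whose attributes include those occurring in $\phi$, then $\vdash\phi$. Moreover, an unprovable formula with $n$ attributes and $m$ atoms is false in such a model with at most $n+m$ attributes and at most $2^n$ vectors.
\end{theorem}
\begin{proof}
Assume $\nvdash\phi$ and extend $\{\neg\phi\}$ to a maximal consistent set $X\subseteq\Phi(\mathcal{A})$. Let $V$ be the set of attributes occurring in $\phi$, let $E$ be the set of those atoms of $\phi$ that belong to $X$, and let $r$ be a real number greater than all subscripts in $\phi$. The model $I=I(V,E,r)$ has the required size. We claim that, for each atom $A\rhd_p B$ of $\phi$,
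\begin{equation}\label{truth}
A\rhd_p B\in X\quad\mbox{if and only if}\quad I\vDash A\rhd_p B.
\end{equation}

\noindent$(\Rightarrow)$. The atom $A\rhd_p B$ is itself an attribute $e\in E$ of cost $p$. By Definition~\ref{respect}, we have $A,e\Vdash B$. Thus, $A\cup\{e\}$ determines $B$ by Lemma~\ref{table lemma}.

\noindent$(\Leftarrow)$. Let $A\cup C$ determine $B$, where $\|C\|\le p$. Since $p<r$, we have $C\subseteq E\subseteq X$. Lemma~\ref{table lemma} gives $A,C\Vdash B$, and then Lemma~\ref{derivation lemma} gives $C\vdash A\rhd_p B$. Hence, $A\rhd_p B\in X$.

Membership in $X$ and truth in $I$ both obey the classical rules for $\neg$ and $\to$. By (\ref{truth}), they therefore agree on $\phi$. Since $\phi\notin X$, we conclude that $I\nvDash\phi$.
\end{proof}

\section{Completeness Theorem for a Prescribed Set of Attributes}\label{fixed section}

The countermodel above has attributes that do not occur in the formula. So does the countermodel of \cite{nt15}, and their Theorem 4 explicitly allows this. Their Theorem 3, however, uses the same letter $\mathcal{A}$ for the attributes of the language and for those of the model, although its proof enlarges the latter set. We now determine when the statement holds without such an enlargement.

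\begin{theorem}\label{fixed}
For any set $\mathcal{A}$, the following are equivalent:
\begin{enumerate}
\item every formula in $\Phi(\mathcal{A})$ that is true in all informational models with attribute set exactly $\mathcal{A}$ is provable,
\item $\mathcal{A}$ is infinite or has at most one element.
\end{enumerate}
The equivalence also holds with ``finite informational models'' in the first statement.
\end{theorem}
\begin{proof}
$(2\Rightarrow 1)$. Let $\nvdash\phi$, and take $X$, $V$, $E$, and $r$ from the proof of Theorem~\ref{completeness}. In each case we give a finite countermodel with attribute set $\mathcal{A}$.

If $\mathcal{A}$ is infinite, rename the attributes $E$ of $I(V,E,r)$ to distinct elements of $\mathcal{A}\setminus V$. Add the remaining elements of $\mathcal{A}$ as attributes with one-element domains and cost $0$. These constant attributes can be deleted from any witness, so $\phi$ stays false.

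If $\mathcal{A}=\varnothing$, all atoms are instances of Reflexivity, so (\ref{truth}) holds in any model. If $\mathcal{A}=\{a\}$, the only other atoms have the form $\varnothing\rhd_p a$. Take two vectors that differ on $a$. Let $\|a\|$ be the least $q$ such that $\varnothing\rhd_q a\in E$, or $r$ if there is none. An atom $\varnothing\rhd_p a$ of $\phi$ is then true exactly when $E$ contains $\varnothing\rhd_q a$ for some $q\le p$. This condition implies $\varnothing\rhd_p a\in X$ by Lemma~\ref{derivation lemma}, and the converse holds with $q=p$. In both cases (\ref{truth}) holds, so $\phi$ is false.

\noindent$(1\Rightarrow 2)$. Suppose that $\mathcal{A}$ is finite and has at least two elements. Choose $b\in\mathcal{A}$, put $A=\mathcal{A}\setminus\{b\}$, and consider the formula
\begin{equation}\label{extra}
A\rhd_1 b\to(A\rhd_0 b\vee\varnothing\rhd_1 b).
\end{equation}
It is true in every model with attribute set $\mathcal{A}$. Indeed, a witness for $A\rhd_1 b$ either is a subset of $A$, in which case $A\rhd_0 b$ holds, or contains $b$, in which case $\|b\|\le 1$ and $\varnothing\rhd_1 b$ holds.

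Now let $e$ be the atom $A\rhd_1 b$ and consider $I(\mathcal{A},\{e\},2)$. A budget of $0$ buys nothing, and a budget of $1$ buys only $e$. We have $A,e\Vdash b$. The set $K=A$ shows that $A\nVdash b$. Since $A$ is nonempty, the set $K=\varnothing$ shows that $e\nVdash b$. By Lemma~\ref{table lemma}, formula (\ref{extra}) is false in this model. Therefore, it is not provable, by Theorem~\ref{soundness}.
\end{proof}

\section{Conclusion}\label{conclusion section}

We have reproved the completeness theorem of Naumov and Tao with a table whose rows are truth assignments and whose affordable columns are implications. The budgets are handled by a single induction on the number of purchased columns. Thus, the classical tools for Armstrong's axioms suffice in the presence of costs, once the dependencies themselves are made into columns of the table.

\end{document}
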